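# Componentwise stable symplectic $LL^T$ factorization of rounded matrices is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Of the two known algorithms $W_1$ and $W_2$ for the symplectic $LL^T$ factorization, $W_2$ has a small componentwise factorization error, while $W_1$ satisfies the symplectic relation $L_{11}L_{22}^T=I$ with a small componentwise residual. We ask whether one algorithm can do both. The input $A\in\mathbb R^{2n\times 2n}$ agrees entrywise, to machine precision $u$, with a symmetric positive definite symplectic matrix, and the diagonal blocks of $L$ are triangular.

A floating-point factor with both errors at most $3u$ always exists. We prove that it is NP-hard to find a factor with both errors at most $1/25$, even if $\kappa_2(A)\le2$ and extra precision is allowed. Unconditionally, for $n=156$, no fixed finite program of arithmetic operations, radicals and comparisons with rational constants, executed exactly, makes both errors tend to zero with $u$.

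We also determine how small $\|L^TJL-J\|_2$ can be made in polynomial time by a rational factor with componentwise factorization error ${\cal O}(u)$. Unless $\mathrm P=\mathrm{NP}$, the worst-case answer is $\min\{u\|A\|_2,\,u^2\|A\|_2^2\}$, up to factors polynomial in $n$.

## 1. Introduction

We examine how far the error bounds of Bujok, Rozložník, Smoktunowicz and Smoktunowicz [1] for the symplectic $LL^T$ factorization can be strengthened. We begin with the facts needed from that work.

Put

$$
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}\in\mathbb R^{2n\times2n},\qquad \Omega(X)=X^TJX-J .
$$

A matrix $X$ is *symplectic* if $\Omega(X)=0$, and $\|\Omega(X)\|_2$ is its *loss of symplecticity*. A symplectic matrix satisfies $\|X^{-1}\|_2=\|X\|_2$. Let $\mathcal L$ be the set of matrices

$$
L=\begin{pmatrix}L_{11}&0\\L_{21}&L_{22}\end{pmatrix}
$$

with $n\times n$ blocks, where $L_{11}$ is lower triangular, $L_{22}$ is upper triangular, and all diagonal entries are positive.

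**Lemma 1.1** ([4]; [1, Lemma 1.2, Theorems 1.3 and 1.4]). *Every symmetric positive definite $B\in\mathbb R^{2n\times2n}$ equals $LL^T$ for exactly one $L\in\mathcal L$. If $B$ is symplectic, then so is $L$. A matrix $L\in\mathcal L$ is symplectic exactly when $L_{11}L_{22}^T=I$ and $L_{11}^TL_{21}$ is symmetric.*

A symplectic matrix usually ceases to be symplectic when it is stored, as happens in most experiments of [1]. We therefore work with the following inputs. Floating-point numbers are binary, with $p\ge8$ digits and no overflow or underflow. We write $u=2^{1-p}\le2^{-7}$, so rounding to nearest satisfies $|fl(x)-x|\le\frac u2\min\{|x|,|fl(x)|\}$. Absolute values of matrices and inequalities between them are entrywise.

**Definition 1.2.** A symmetric floating-point matrix $A$ is *$u$-symplectic* if $|A-A_0|\le u|A|$ for some symmetric positive definite symplectic matrix $A_0$. For $L\in\mathcal L$ we put

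$$
\begin{aligned}
\alpha(A,L)&=\inf\{\varepsilon\ge0:\ |A-LL^T|\le\varepsilon|L||L^T|\},\\
\beta(L)&=\inf\{\varepsilon\ge0:\ |L_{11}L_{22}^T-I|\le\varepsilon|L_{11}||L_{22}^T|\}.
\end{aligned}
$$

An algorithm receives $A$ and $u$, but not $A_0$. If $\|A\|_2$ is very large, $A$ itself need not be positive definite.

Algorithms $W_1$ and $W_2$ of [2] both obtain $L_{11}$ from the Cholesky factorization of $A_{11}$, and $L_{21}$ by substitution. They differ in the last block, and each has a componentwise guarantee when it runs to completion. Here $\gamma_n=nu/(1-nu)$ and $(n+1)u<1$.

- **Algorithm $W_1$** solves $L_{11}L_{22}^T=I$. By [1, Lemma 3.2], its output satisfies $\beta\le\gamma_n$.
- **Algorithm $W_2$** factors the Schur complement $A_{22}-L_{21}L_{21}^T$. By [1, Theorem 3.8], its output satisfies $\alpha\le(u+\gamma_{n+1})/(1-u)$.

Can a single algorithm offer both guarantees? A suitable output certainly exists. If $L_0\in\mathcal L$ is the exact factor of $A_0$, then $L=fl(L_0)$ satisfies $|L-L_0|\le\frac u2|L|$. Together with $|A|\le|A_0|/(1-u)$, this gives

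$$
\alpha(A,L)\le3u,\qquad\beta(L)\le2u. \tag{1}
$$

One may also keep the guarantee of $W_2$ and ask only for a small value of $\|\Omega(L)\|_2$. The factor $L_0$ has $\Omega(L_0)=0$, whereas $W_2$ can be far from this.

**Example 1.1.** Let $t$ be a power of two with $2\le t\le u^{-1/2}$, and let

$$
A=t\begin{pmatrix}1&1\\1&1+t^{-2}+u\end{pmatrix}.
$$

Deleting the term $u$ gives a positive definite matrix of determinant one, so $A$ is $u$-symplectic. In exact arithmetic, $W_2$ returns $L$ with

$$
\|\Omega(L)\|_2=\det L-1=\sqrt{1+ut^2}-1\ge u\|A\|_2^2/25 .
$$

We answer both questions. Throughout,

$$
\psi(s)=\min\{s,s^2\},\qquad s\ge0.
$$

1. For positive definite $u$-symplectic matrices with $\kappa_2(A)\le2$, it is NP-hard to find $L\in\mathcal L$ with $\alpha\le1/25$ and $\beta<1$ (Theorem 3.2).
2. For $n=156$, no finite program of arithmetic operations, radicals and comparisons with rational constants, executed exactly, attains $\alpha\to0$ and $\beta<1$ on these inputs as $u\to0$ (Theorem 3.5).
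3. For every $u$-symplectic $A$, a rational $L\in\mathcal L$ with $\alpha\le3u$ and $\|\Omega(L)\|_2\le70n^{3/2}\psi(u\|A\|_2)$ can be found in polynomial time (Theorem 4.2). With $2^{-44}n^{-6}$ in place of $70n^{3/2}$, the task is NP-hard (Theorem 3.4).

The lower bounds come from one construction. We build a symplectic matrix in which some small unknown vectors are stored below the last digit of larger entries, while selected inner products of these vectors occupy entries of their own. Rounding erases the vectors and keeps the inner products. Algorithm $W_2$ can use $L_{22}$ to account for those inner products. A symplectic factor cannot, so it must contain suitable vectors.

We know of no earlier complexity lower bound for this factorization, but several ingredients are established. The requirement that a backward error preserve structure is Bunch's strong stability [3]. Recovering vectors of prescribed dimension from some of their inner products is NP-hard by work of Peeters [10] and E.-Nagy, Laurent and Varvitsiotis [5]. Hardt, Meka, Raghavendra and Weitz [8] used one-in-$k$ satisfiability for an approximate version. Lemma 3.1 is a simple reduction of this known kind. The new step is the embedding in Section 2.

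Among related results on componentwise errors, Poljak and Rohn [11] proved that the componentwise distance to singularity is NP-hard to compute. D. J. Higham and N. J. Higham [9] reduced the componentwise backward error of a linearly structured system to a linear program, and the linearization in Section 4 is in that spirit. Demmel, Dumitriu and Holtz [14] proved impossibility theorems in the standard rounding model. Those concern the forward accuracy of polynomial evaluation at exact inputs, an obstacle that extra precision removes.

Section 2 gives the construction, Section 3 the lower bounds, and Section 4 the upper bound. Section 5 contains conclusions. Polynomial time refers to the Turing model, with all rational numbers, including $u$, written in binary. Thus an algorithm may use any precision that it can afford.

## 2. Gram systems hidden in rounded symplectic matrices

We first describe the equations to be hidden.

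**Definition 2.1.** A *Gram system* $\Sigma$ consists of:

- a set $\mathcal H\subseteq\{1,\dots,m\}\times\{1,\dots,k\}$ of *free positions*, and a matrix $C\in\{0,\pm1\}^{m\times k}$ that vanishes on $\mathcal H$;
- a set $\mathcal E$ of two-element subsets of $\{1,\dots,m\}$, and a symmetric matrix $Q\in\{0,\pm1\}^{m\times m}$ with $q_{ij}=0$ unless $\{i,j\}\in\mathcal E$.

A matrix $V\in\mathbb R^{m\times k}$ is an *$(\eta,\sigma)$-solution* of $\Sigma$ if

$$
|v_{ih}-c_{ih}|\le3\eta|c_{ih}|\qquad\text{for }(i,h)\notin\mathcal H, \tag{2}
$$

$$
|(VV^T)_{ij}-q_{ij}|\le\eta\,(|V||V^T|)_{ij}+\sigma\qquad\text{for }\{i,j\}\in\mathcal E. \tag{3}
$$

A *solution* is a $(0,0)$-solution.

Note that (2) keeps every prescribed zero exactly.

Given $\Sigma$, define $M\in\{0,1\}^{m\times l}$ and $R\in\{0,1\}^{k\times l}$ by listing the $l$ columns of $\binom MR$:

$$
\binom{e_i}{e_h}\ \text{ for }(i,h)\in\mathcal H,\qquad
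\binom{e_i+e_j}{0}\ \text{ for }i<j,\ \{i,j\}\notin\mathcal E,\qquad
\binom{e_i}{0}\ \text{ for }1\le i\le m .
$$

Each column of $R$ has at most one nonzero entry, and $M$ has no zero row. Moreover,

$$
(MR^T)_{ih}=\begin{cases}1,&(i,h)\in\mathcal H,\\0,&(i,h)\notin\mathcal H,\end{cases}
\qquad\quad (MM^T)_{ij}=0\iff\{i,j\}\in\mathcal E. \tag{4}
$$

Let $n=l+k+2m$. We split $\{1,\dots,n\}$ into four consecutive groups of sizes $l,k,m,m$. The corresponding blocks of an $n\times n$ matrix $X$ are denoted by $X^{[a,b]}$, $1\le a,b\le4$.

The construction has three scales. The first, $\tau\ge1$, is any power of four, and it sets the norm of the matrix. The other two are the powers of two determined by

$$
\frac1{64n}<\theta\le\frac1{32n},\qquad\delta=u\theta^3 .
$$

Writing $\mathbf 1$ for a matrix of ones of the appropriate size, put

$$
T_1=\begin{pmatrix}I_l&0\\-\theta R&I_k\end{pmatrix},\qquad
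T_2=\begin{pmatrix}I_m&0\\-\theta I_m&I_m\end{pmatrix},\qquad
T=\begin{pmatrix}T_1&0\\0&T_2\end{pmatrix},
$$

$$
G(V)=\begin{pmatrix}\theta\mathbf 1&\theta\mathbf 1\\\theta M&\delta V\end{pmatrix}\in\mathbb R^{2m\times(l+k)},\qquad
K(V)=\begin{pmatrix}0&G(V)^T\\G(V)&0\end{pmatrix}.
$$

Since $K(V)$ is symmetric, Lemma 1.1 shows that

$$
\Lambda(V)=\begin{pmatrix}T&0\\0&T^{-T}\end{pmatrix}
\begin{pmatrix}\tau^{1/2}I&0\\\tau^{1/2}K(V)&\tau^{-1/2}I\end{pmatrix}\in\mathcal L
$$

is symplectic for every $V$. Hence $B(V)=\Lambda(V)\Lambda(V)^T$ is symmetric positive definite and symplectic. Its blocks are

$$
B_{11}=\tau TT^T,\qquad B_{21}=\tau T^{-T}KT^T,\qquad B_{22}=T^{-T}(\tau K^2+\tau^{-1}I)T^{-1}. \tag{5}
$$

In particular, the fourth block row of $B_{21}(V)$ is

$$
\tau\,\big(\theta M,\ \ \delta V-\theta^2MR^T,\ \ 0,\ \ 0\big), \tag{6}
$$

and

$$
B_{22}(V)^{[4,4]}=\tau\theta^2MM^T+\tau\delta^2VV^T+\tau^{-1}I. \tag{7}
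$$

Let $\hat A$ be the symmetric matrix that agrees with $B(0)$, except that

$$
\hat A_{21}^{[4,2]}=\tau(\delta C-\theta^2MR^T),\qquad
\hat A_{22}^{[4,4]}=\tau\theta^2MM^T+\tau\delta^2Q+\tau^{-1}I, \tag{8}
$$

with the matching change in $\hat A_{12}$. Our input matrix is

$$
A=A(\Sigma,u,\tau)=fl(\hat A).
$$

It can be computed from $\Sigma$, $u$ and $\tau$ in polynomial time, without solving $\Sigma$.

**Lemma 2.2.** *For every Gram system $\Sigma$, the following hold.*

*(a) We have $\tau\le\|A\|_2\le1.14\tau$ and $\|A-B(0)\|_2\le u\tau$.*

*(b) If $u\tau^2\le1/4$, then $A$ is positive definite and $\kappa_2(A)\le2\tau^2$.*

*(c) If $\tau=1$ and $u\le\theta^4$, then $A=\hat A$.*

*Proof.* Put $\nu=1/32$, so that $n\theta\le\nu$. We have $T^{-1}=2I-T$, and the entries of $T-I$ and $K(0)$ have modulus at most $\theta$. Thus $|T|$ and $|T^{-1}|$ have norm at most $1+\nu$, and $|K(0)|$ has norm at most $\nu$. It follows that

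$$
\big\||B(0)|\big\|_2\le(1+\nu)^4\tau\le1.131\tau .
$$

The entries of $\hat A-B(0)$ have modulus at most $\tau\delta$, so $\big\||\hat A-B(0)|\big\|_2\le2n\tau\delta\le10^{-3}u\tau$. Together with $|A-\hat A|\le\frac u2|\hat A|$ and $a_{11}=\tau$, these estimates give (a).

Since $B(0)$ is symplectic, its least eigenvalue is $1/\|B(0)\|_2$. If $u\tau^2\le1/4$, then

$$
\lambda_{\min}(A)\ge\frac1{1.14\tau}-u\tau\ge\frac{0.62}{\tau},
$$

which proves (b).

For $\tau=1$, formula (5) shows that the entries of $B(0)$ are integer multiples of $\theta^4$. Their modulus is below $2$, so they are floating-point numbers when $u\le\theta^4$. By (4), the change (8) only replaces some zeros by $\pm\delta$ or $\pm\delta^2$. This proves (c). $\square$

The next lemma says that a solution of $\Sigma$ is lost when $B(V)$ is rounded.

**Lemma 2.3.** *Suppose that $\Sigma$ has a solution $V$ with all $|v_{ih}|\le4$. Then $A$ is $u$-symplectic, with $A_0=B(V)$. If also $\tau=1$ and $u\le\theta^4$, then $A=fl(B(V))$.*

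*Proof.* With respect to the partition $n=(l+k)+2m$, the diagonal blocks of $B_{21}$ and the off-diagonal blocks of $B_{22}$ vanish for every $V$. Call a position *exposed* if it, or its transpose, lies

- in one of these zero blocks, in $B_{11}$, or in $B_{21}^{[4,1]}$;
- in $B_{21}^{[4,2]}$ outside $\mathcal H$; or
- in $B_{22}^{[4,4]}$ at a pair from $\mathcal E$.

By (4)–(8), $\hat A$ agrees with $B(V)$ at all exposed positions. At all other positions it agrees with $B(0)$. We claim that at these other positions the entries of $B(0)$ have modulus at least $\tau\theta^2$.

The two nonzero blocks of $B_{21}(0)/\tau$ are

$$
T_2^{-T}G(0)T_1^T=\theta\begin{pmatrix}\mathbf 1+\theta M&\mathbf 1-\theta(\mathbf 1+\theta M)R^T\\M&-\theta MR^T\end{pmatrix}
$$

and the transpose of

$$
T_2G(0)T_1^{-1}=\theta\begin{pmatrix}\mathbf 1+\theta\mathbf 1R&\mathbf 1\\M-\theta(\mathbf 1+\theta\mathbf 1R)&-\theta\mathbf 1\end{pmatrix}.
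$$

In the first matrix, the entries of the upper block row are at least $\theta(1-2l\theta)\ge\theta^2$. The unexposed entries of the lower block row equal $-\theta^2$. In the second matrix, all entries have modulus at least $\theta^2$, because $M$ and $\mathbf 1R$ are zero-one matrices.

Next, $T^{-1}\ge I$ and $K(0)\ge0$ entrywise. Therefore

$$
B_{22}(0)\ge\tau\,\mathrm{diag}\big(G(0)^TG(0),\ G(0)G(0)^T\big).
$$

All entries of $G(0)^TG(0)$ are at least $\theta^2$. By (4), and because $M$ has no zero row, the same holds for $G(0)G(0)^T$ except at the exposed pairs from $\mathcal E$. This proves the claim.

We have $\|K(V)\|_2\le\nu$ and $\|K(V)-K(0)\|_2=\delta\|V\|_2\le4\delta\sqrt{mk}\le2n\delta$. By (5), every entry of $B(V)-B(0)$ has modulus at most

$$
2(1+\nu)^2n\tau\delta\le\tfrac u8\,\tau\theta^2 .
$$

Consequently $|\hat A-B(V)|\le\frac u8|\hat A|$, and

$$
|A-B(V)|\le\tfrac u2|A|+\tfrac u8\big(1+\tfrac u2\big)|A|\le u|A| .
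$$

For the last statement, $A=\hat A$ by Lemma 2.2(c). The neighbours of a nonzero floating-point number $x$ are at distance at least $u|x|/2$ from it. Hence $B(V)$ rounds to $A$. $\square$

What can be read from a good factor of $A$? The following theorem shows that a block of it solves $\Sigma$ approximately. No solvability of $\Sigma$ is assumed.

**Theorem 2.4.** *Let $A=A(\Sigma,u,\tau)$, and let $L\in\mathcal L$ satisfy $\eta:=\alpha(A,L)+u\le1/20$. Put*

$$
V=\frac{L_{21}^{[4,2]}}{\delta\sqrt\tau}.
$$

*(a) If $\beta(L)<1$, then $V$ is an $(\eta,0)$-solution of $\Sigma$.*

*(b) If $\|\Omega(L)\|_2\le\psi(\tau\delta)/64$, then $V$ is an $(\eta,1/20)$-solution of $\Sigma$.*

*Proof.* Since $|\hat A-A|\le\frac u2|A|\le u|L||L^T|$, we have

$$
|\hat A-LL^T|\le\eta|L||L^T|. \tag{9}
$$

Below, $\epsilon$ and $\epsilon'$ denote numbers of modulus at most $\eta$, which may vary from one formula to the next. If $i=j$, or if the sum defining $(LL^T)_{ij}$ has at most one nonzero term, then (9) gives

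$$
(LL^T)_{ij}=\hat a_{ij}/(1+\epsilon). \tag{10}
$$

Write $X=L_{11}$, $Y=L_{21}$, $Z=L_{22}^{[4,4]}$ and $T=(t_{ij})$.

*Step 1: the block $X$.* Each column of $T$ has at most one nonzero entry below the diagonal. Hence $\hat a_{ij}=\tau t_{ij}$ for $j<i\le n$.

We show by induction on the columns that $X$ has the zero pattern of $T$. Suppose this holds for the columns $s<j$, and let $i>j$. Each product $x_{is}x_{js}$ with $s<j$ involves two different subdiagonal entries of one column, so it vanishes. Then (10) gives

$$
x_{ij}x_{jj}=\tau t_{ij}/(1+\epsilon),
$$

which completes the induction. In particular, the blocks $D_a=X^{[a,a]}$ are diagonal, and $X^{[2,1]}$ has the pattern of $R$. The only other nonzero block is $X^{[4,3]}$.

For $j$ in the first or third group, (10) gives $x_{jj}^2=\tau/(1+\epsilon)$. All nonzero subdiagonal entries lie in such columns, so

$$
|x_{ij}^2/\tau-t_{ij}^2|\le4\eta\,t_{ij}^2\qquad(i>j).
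$$

For any $i$, put $r=\sum_{j<i}t_{ij}^2\le n\theta^2\le2^{-10}$. By (10), $\sum_{j\le i}x_{ij}^2=\tau(1+r)/(1+\epsilon)$. Thus

$$
|x_{ii}^2/\tau-1|\le\frac{(1+r)\eta}{1-\eta}+4\eta r\le1.1\eta .
$$

Since $x_{ii}>0$, we conclude that

$$
x_{ii}=\sqrt\tau\,(1+\epsilon)\qquad\text{for all }i. \tag{11}
$$

*Step 2: the fourth block row of $Y$.* The fourth block row of $YX^T$ is

$$
\Big(Y^{[4,1]}D_1,\ \ Y^{[4,1]}(X^{[2,1]})^T+Y^{[4,2]}D_2,\ \ Y^{[4,3]}D_3,\ \ Y^{[4,3]}(X^{[4,3]})^T+Y^{[4,4]}D_4\Big).
$$

The corresponding row of $\hat A_{21}$ is $\tau(\theta M,\ \delta C-\theta^2MR^T,\ 0,\ 0)$. Apply (10) to the first, third and fourth blocks, in this order. We find that $Y^{[4,1]}$ has the pattern of $M$, that $Y^{[4,3]}=0$, and that $Y^{[4,4]}=0$.

If $(i,h)\notin\mathcal H$, then row $i$ of $M$ and row $h$ of $R$ have disjoint supports, by (4). So (10) also applies at position $(i,h)$ of the second block. With (11) it gives

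$$
v_{ih}=\frac{c_{ih}}{(1+\epsilon)(1+\epsilon')},
$$

and (2) follows.

*Step 3: the inner products.* The fourth block row of $L_{22}$ is $(0,0,0,Z)$, because $L_{22}$ is upper triangular. Let $\{i,j\}\in\mathcal E$. By (4), rows $i$ and $j$ of $Y^{[4,1]}$ have disjoint supports. Hence, at position $(i,j)$ of $\hat A_{22}^{[4,4]}$, inequality (9) reads

$$
\big|\tau\delta^2q_{ij}-\tau\delta^2(VV^T)_{ij}-(ZZ^T)_{ij}\big|
\le\eta\big(\tau\delta^2|V||V^T|+|Z||Z^T|\big)_{ij}.
$$

Therefore (3) holds for every $\sigma$ such that

$$
\sigma\ge\frac{1+\eta}{\tau\delta^2}\,(|Z||Z^T|)_{ij}\qquad\text{for all }i\ne j. \tag{12}
$$

*Step 4: the block $Z$.* The $[4,4]$ blocks of $L_{11}L_{22}^T$ and $|L_{11}||L_{22}^T|$ are $D_4Z^T$ and $D_4|Z^T|$. If $\beta(L)<1$, every off-diagonal entry of $Z$ must therefore vanish. Then (12) allows $\sigma=0$, which proves (a).

For (b), let $\omega=\|\Omega(L)\|_2$. The matrix $F=D_4Z-I=(L_{11}^TL_{22}-I)^{[4,4]}$ is a submatrix of $\Omega(L)$, so $\|F\|_2\le\omega$. For $i\ne j$, formula (11) and the Cauchy–Schwarz inequality give

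$$
(|Z||Z^T|)_{ij}\le\frac{|f_{ij}|+|f_{ji}|+(|F||F^T|)_{ij}}{\tau(1-\eta)^2}
\le\frac{2\omega+\omega^2}{\tau(1-\eta)^2}.
$$

By assumption, $\omega\le(\tau\delta)^2/64$ and $\omega\le\tau\delta/64$. The right side of (12) is thus at most $1.2\,(2/64+1/64^2)<1/20$. $\square$

**Remark 2.1.** Since $(L_{11}^TL_{22})^{[4,4]}=D_4Z$, part (a) also holds if $\beta(L)<1$ is replaced by $|\Omega(L)|\le\varepsilon|L^T||J||L|$ with some $\varepsilon<1$. The same replacement can be made in Theorems 3.2 and 3.5.

## 3. Lower bounds

We use the following problem, which is NP-complete by Schaefer [12]; see also [6, Problem LO4]. A *formula* $\varphi$ consists of $k$ variables and a list of clauses, each a set of three distinct variables. It is *satisfiable* if the variables can be given values $\pm1$ so that exactly one variable in each clause equals $+1$. Equivalently, the values in each clause sum to $-1$.

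**Lemma 3.1.** *From a formula $\varphi$ one can construct in polynomial time a Gram system $\Sigma_\varphi$ with the following properties. If $\varphi$ is satisfiable, then $\Sigma_\varphi$ has a solution with entries in $\{0,\pm1\}$. If $\Sigma_\varphi$ has a $(1/20,1/20)$-solution, then $\varphi$ is satisfiable.*

*Proof.* The matrix $V$ has the following rows:

- one entirely free row $x=(x_1,\dots,x_k)$;
- for each variable $h$, two rows $y_he_h^T$ and $z_he_h^T$, with $y_h$ and $z_h$ free;
- for each clause $\{a,b,c\}$, the prescribed row $(e_a+e_b+e_c)^T$.

The prescribed inner products are

$$
x_hy_h=x_hz_h=y_hz_h=1,\qquad x_a+x_b+x_c=-1 .
$$

A satisfying assignment gives a solution with $x_h=y_h=z_h=\pm1$.

Now take a $(1/20,1/20)$-solution. By (3), each of $x_hy_h$, $x_hz_h$ and $y_hz_h$ lies in $[19/21,21/19]$. From $x_h^2=(x_hy_h)(x_hz_h)/(y_hz_h)$ we get $0.86\le|x_h|\le1.163$. Let $s_h$ be the sign of $x_h$.

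By (2), the nonzero entries of a clause row lie in $[0.85,1.15]$. Each of the three terms of its inner product with $x$ therefore differs from the corresponding $s_h$ by at most $0.34$. Hence

$$
|s_a+s_b+s_c+1|\le3\cdot0.34+\frac{3\cdot1.34+1}{20}<2 .
$$

The left side is an even integer, so it is zero, and $s$ satisfies $\varphi$. $\square$

In the next three statements, $u$ and $\tau$ may be fixed. They may also be any admissible functions of $n$ that are computable in time polynomial in $n$. This causes no circularity, because $n$ depends only on $\Sigma$.

**Theorem 3.2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every positive definite $u$-symplectic matrix $A$ with $\kappa_2(A)\le2$, a rational $L\in\mathcal L$ such that*

$$
\alpha(A,L)\le1/25\qquad\text{and}\qquad\beta(L)<1. \tag{13}
$$

*Proof.* Suppose such an algorithm exists. Given $\varphi$, form $A=A(\Sigma_\varphi,u,1)$. By Lemma 2.2, $A$ is positive definite and $\kappa_2(A)\le2$. Run the algorithm up to its time bound. Accept if it returns a matrix in $\mathcal L$ that satisfies (13), which can be checked in rational arithmetic.

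If $\varphi$ is satisfiable, then $A$ is $u$-symplectic by Lemmas 3.1 and 2.3, so we accept. Conversely, suppose we accept. Then $\eta\le1/25+2^{-7}<1/20$, and Theorem 2.4(a) with Lemma 3.1 shows that $\varphi$ is satisfiable. We have decided satisfiability in polynomial time. $\square$

**Remark 3.1.** Taking $u=2^{-n}$ shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\alpha,\beta\le c(n)u$ at all precisions, for any polynomial $c$. So the guarantees of $W_1$ and $W_2$ cannot be combined, despite (1). For this precision and large $n$ we have $u\le\theta^4$. By Lemma 2.3, the conclusion then holds even if the input is promised to be a correctly rounded positive definite symplectic matrix.

In [1], the departure of $A$ from symplecticity is measured by two computable normwise quantities. The componentwise distance

$$
d(A)=\inf\{\varepsilon:\ |A-A_0|\le\varepsilon|A|\ \text{ for a symmetric positive definite symplectic }A_0\}
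$$

cannot be estimated efficiently, even roughly.

**Corollary 3.3.** *For symmetric positive definite floating-point matrices with $\kappa_2(A)\le2$ and $\|\Omega(A)\|_2\le3u$, it is NP-hard to distinguish $d(A)\le u$ from $d(A)\ge1/26$.*

*Proof.* Let $A=A(\Sigma_\varphi,u,1)$. By Lemma 2.2, $\kappa_2(A)\le2$ and $\|\Omega(A)\|_2\le2u\|B(0)\|_2+u^2\le3u$. If $\varphi$ is satisfiable, then $d(A)\le u$.

If $d(A)<1/26$, then some symmetric positive definite symplectic $A_0$ satisfies $|A-A_0|\le|A|/26\le|A_0|/25$. Its exact factor has $\alpha\le1/25$ and $\beta=0$. By Theorem 2.4(a) and Lemma 3.1, $\varphi$ is satisfiable. $\square$

We turn to the normwise loss of symplecticity. Here the parameter $\tau$ gives a lower bound at every scale of $\|A\|_2$.

**Theorem 3.4.** *Let $\tau\ge1$ be a power of four. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every $u$-symplectic $A\in\mathbb R^{2n\times2n}$ with $\tau\le\|A\|_2\le2\tau$, a rational $L\in\mathcal L$ such that*

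$$
\alpha(A,L)\le1/25\qquad\text{and}\qquad\|\Omega(L)\|_2\le2^{-44}n^{-6}\,\psi(u\|A\|_2). \tag{14}
$$

*If $u\tau^2\le1/4$, this remains true when the inputs are also positive definite with $\kappa_2(A)\le2\tau^2$.*

*Proof.* Let $A=A(\Sigma_\varphi,u,\tau)$. Lemma 2.2 gives the statements on its norm, definiteness and condition number. Since $\theta>1/(64n)$,

$$
\tau\delta\ge2^{-19}n^{-3}u\|A\|_2 .
$$

The function $\psi$ is increasing, and $\psi(\lambda s)\ge\lambda^2\psi(s)$ for $0\le\lambda\le1$. Hence (14) implies $\|\Omega(L)\|_2\le\psi(\tau\delta)/64$.

Run the supposed algorithm up to its time bound and extract $V$ as in Theorem 2.4. Accept if $V$ is a $(1/20,1/20)$-solution of $\Sigma_\varphi$. If $\varphi$ is satisfiable, we accept by Lemma 2.3 and Theorem 2.4(b). If we accept, $\varphi$ is satisfiable by Lemma 3.1. $\square$

Is anything lost when the dimension is fixed? Algorithms $W_1$ and $W_2$ use a number of operations that does not depend on $u$. We show that no algorithm of this kind has both guarantees in the standard rounding model.

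A *direct algorithm* for a given $n$ is a finite computation tree. Its inputs are $u$ and the entries of $A$, and its constants are rational. Each node performs one of $+,-,\times,/$, takes an $r$-th root of a nonnegative number for a fixed integer $r$, or branches on a sign.

**Theorem 3.5.** *Let $n=156$. For each precision $u\le2^{-52}$ there is a positive definite matrix $A_u$ with $\kappa_2(A_u)\le2$, obtained by correctly rounding a symmetric positive definite symplectic matrix, such that the following holds. For every direct algorithm there are $\varepsilon_0,u_0>0$ such that, for all $u\le u_0$, its exact execution on $A_u$ fails to return an $L\in\mathcal L$ with $\alpha(A_u,L)\le\varepsilon_0$ and $\beta(L)<1$.*

*Proof.* Let $e_0,\dots,e_5$ be the unit row vectors in $\mathbb R^6$. Consider the Gram system $\Sigma$ with the fifteen rows

$$
\begin{aligned}
&x=e_0+\textstyle\sum_{j=1}^5x_je_j,\qquad b=e_5-e_1-e_0,\\
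&r_j=w_je_{j-1}-e_j\quad(1\le j\le5),\\
&s_j=e_{j-1}+z_je_j,\qquad p_j=y_je_j\quad(1\le j\le4),
\end{aligned}
$$

where the $x_j,w_j,z_j,y_j$ are free. The prescribed inner products are

$$
x\cdot r_j=0\quad(j\le5),\qquad x\cdot b=0,
$$

$$
r_j\cdot s_j=0,\qquad s_j\cdot p_j=r_{j+1}\cdot p_j=1\quad(j\le4).
$$

Here $|\mathcal H|=|\mathcal E|=18$. Thus $l=18+87+15=120$, $n=156$ and $\theta=2^{-13}$.

Let $\xi\in(1,2)$ be the unique real root of $z^5-z-1$. A solution with entries of modulus below $3$ is given by $x_j=\xi^j$, $w_j=z_j=\xi$ and $y_j=1/\xi$. Put $A_u=A(\Sigma,u,1)$. Since $\theta^4=2^{-52}$, Lemmas 2.2 and 2.3 show that $A_u$ has the stated form. Also $A_u=\hat A$, so its entries are polynomials in $u$ with rational coefficients.

Suppose the conclusion fails for some direct algorithm. Then, along a sequence $u\to0$, it returns matrices $L\in\mathcal L$ with $\alpha\to0$ and $\beta<1$. By Theorem 2.4(a), the matrices $V=L_{21}^{[4,2]}/(u\theta^3)$ are $(\eta,0)$-solutions with $\eta\to0$.

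Their prescribed nonzero entries have relative error $o(1)$. An inequality $|a+a'|\le\eta(|a|+|a'|)$ implies $a'=-a(1+o(1))$. The equations with one or two terms therefore give

$$
z_j=w_j(1+o(1)),\qquad w_{j+1}=z_j(1+o(1)),\qquad x_j=w_1^j(1+o(1)).
$$

The remaining equation $x\cdot b=0$ gives

$$
|w_1^5-w_1-1|\le o(1)\,\big(|w_1|^5+|w_1|+1\big).
$$

Hence $w_1$ is bounded and tends to $\xi$ along the sequence.

Let $\mathbb K$ be the smallest subfield of $\mathbb R$ closed under taking positive roots of positive elements. Let $\mathcal P$ be the field of series $\sum_{j\ge j_0}c_ju^{j/N}$ with $j_0\in\mathbb Z$, $N\ge1$ and $c_j\in\mathbb K$ that converge for small $u>0$. A nonzero element of $\mathcal P$ has constant sign for small $u$. By the binomial series, the $r$-th root of a positive element lies in $\mathcal P$.

The inputs belong to $\mathcal P$. By induction along the finite tree, the algorithm follows one path for all small $u$, and every computed value belongs to $\mathcal P$. In particular $w_1\in\mathcal P$. Its finite limit $\xi$ is then its constant coefficient, so $\xi\in\mathbb K$. This is impossible: the polynomial $z^5-z-1$ has Galois group $S_5$ over $\mathbb Q$, a classical fact, so none of its roots is expressible by radicals. $\square$

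**Remark 3.2.** Exact execution is one of the runs permitted by the standard model $fl(x\circ y)=(x\circ y)(1+\epsilon)$, $|\epsilon|\le u$. Thus no direct algorithm guarantees $\alpha,\beta={\cal O}(u)$ in that model on rounded inputs of this size. The theorem does not cover iterations whose length grows as $u\to0$.

## 4. Attainable loss of symplecticity

We now show that Theorem 3.4 has the correct dependence on $u$ and $\|A\|_2$. We need a special case of [1, Theorem 2.4], which rests on Sun's perturbation bound [13]. If $N\in\mathcal L$ and $\|NN^T-I\|_2\le\rho<1$, then

$$
\|N-I\|_F\le\frac{\|NN^T-I\|_F}{\sqrt2\,(1-\rho)}\le\frac{\sqrt n\,\rho}{1-\rho}. \tag{15}
$$

**Lemma 4.1.** *Let $B=LL^T$ with $L\in\mathcal L$, and let $\rho=\|\Omega(B)\|_2$. Then $\|\Omega(L)\|_2\le5\sqrt n\,\psi(\sqrt\rho)$.*

*Proof.* The matrix

$$
N=J^TL^TJL=\begin{pmatrix}L_{22}^TL_{11}&0\\L_{11}^TL_{21}-L_{21}^TL_{11}&L_{11}^TL_{22}\end{pmatrix}
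$$

belongs to $\mathcal L$, and $\|N-I\|_2=\|\Omega(L)\|_2$. The matrix $N^TN=-L^TJBJL$ is similar to $-BJBJ=I-\Omega(B)J$. Its eigenvalues therefore lie within $\rho$ of $1$, and so $\|NN^T-I\|_2\le\rho$.

If $\rho\le1/2$, then (15) gives $\|N-I\|_2\le2\sqrt n\,\rho$. If $\rho>1/2$, then

$$
\|N-I\|_2\le1+\sqrt{1+\rho}\le(\sqrt2+\sqrt3)\sqrt\rho\le5\min\{\rho,\sqrt\rho\}.\qquad\square
$$

We also use the ellipsoid method in the following form [7, Chapter 3]. Suppose a closed convex set $\mathcal C\subseteq[-2,2]^d$ contains a ball of known rational radius $r$. Suppose that a polynomial-time procedure decides membership of rational points and gives a separating hyperplane for each point outside $\mathcal C$. Then a rational point of $\mathcal C$ can be found in time polynomial in $d$, $\log(1/r)$ and the size of the data.

**Theorem 4.2.** *There is a polynomial-time algorithm that, given $u$ and a $u$-symplectic matrix $A\in\mathbb R^{2n\times2n}$, returns a rational $L\in\mathcal L$ with*

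$$
\alpha(A,L)\le3u,\qquad\|\Omega(L)\|_2\le70\,n^{3/2}\,\psi(u\|A\|_2). \tag{16}
$$

*The floating-point matrix $\tilde L=fl(L)$ satisfies*

$$
\alpha(A,\tilde L)\le5u,\qquad\|\Omega(\tilde L)\|_2\le73\,n^{3/2}\,u\|A\|_2. \tag{17}
$$

*Proof.* We first correct $A$ and then factor the corrected matrix.

For $z=(z_{ij})_{i\le j}$, let $F=F(z)$ be the symmetric matrix with entries $u|a_{ij}|z_{ij}$ for $i\le j$. Put $a=\sum_{i,j}|a_{ij}|$. Let $\mathcal C$ be the convex set of all $z$ such that $|z_{ij}|\le2$, the matrix $A+F-(4a)^{-1}I$ is positive semidefinite, and

$$
|\Omega(A)+FJA+AJF|\le2u^2|A||J||A|. \tag{18}
$$

By Definition 1.2, $F_0=A_0-A$ equals $F(z^0)$ for some $z^0$ with $|z^0_{ij}|\le1$. Since $\Omega(A_0)=0$, the left side of (18) at $z^0$ is $|F_0JF_0|\le u^2|A||J||A|$. Also $\lambda_{\min}(A_0)=1/\|A_0\|_2\ge1/(2a)$.

Let $r=\min\{u/2,\ 1/(4a^2)\}$, and change each coordinate of $z^0$ by at most $r$. The left side of (18) changes by at most $u^2|A||J||A|$, and $F$ changes by at most $1/(4a)$ in norm. Hence $\mathcal C$ contains a ball of radius $r$.

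The linear conditions can be tested directly. Exact symmetric Gaussian elimination tests semidefiniteness, and otherwise produces a vector on which the quadratic form is negative. Such a vector gives a separating hyperplane. Thus we can find a rational $z\in\mathcal C$ in polynomial time.

The matrix $B=A+F(z)$ is positive definite and satisfies $|A-B|\le2u|A|$. Adding the term $FJF$ to (18) gives $|\Omega(B)|\le6u^2|A||J||A|$. Therefore

$$
\|\Omega(B)\|_2\le12\,n\,u^2\|A\|_2^2 .
$$

By Lemma 4.1, the exact factor $L_B\in\mathcal L$ of $B$ satisfies $\|\Omega(L_B)\|_2\le60n^{3/2}\psi(u\|A\|_2)$.

Write $L_B=PD^{1/2}$, where $P\in\mathcal L$ has unit diagonal and $D$ is diagonal. The rational matrices $P$ and $D$ are computed exactly by Gaussian elimination, with the last $n$ indices taken in reverse order. Approximating the square roots gives, in polynomial time, a rational matrix $L=L_B(I+\Delta)$ with $\Delta$ diagonal and $\|\Delta\|_2\le u^2$. Then

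$$
|B-LL^T|\le3u^2|L||L^T|,\qquad|A-B|\le\frac{2u}{1-2u}|B|,
$$

so $\alpha(A,L)\le3u$. Moreover,

$$
\|\Omega(L)\|_2\le(1+u^2)^2\|\Omega(L_B)\|_2+3u^2 .
$$

Since $\det A_0=1$, Hadamard's inequality shows that some diagonal entry of $A_0$ is at least $1$. Hence $\|A\|_2\ge1/(1+u)$ and $u^2\le2\psi(u\|A\|_2)$. This proves (16).

Finally, rounding gives $\alpha(A,\tilde L)\le3u(1+u/2)^2+u+u^2/4\le5u$. From $\|L\|_F^2\le\operatorname{tr}A/(1-3u)$ we get

$$
\|\Omega(\tilde L)-\Omega(L)\|_2\le(u+u^2/4)\|L\|_F^2\le3nu\|A\|_2 .
$$

Since $\psi(s)\le s$, this proves (17). $\square$

**Remark 4.1.** Unless $\mathrm P=\mathrm{NP}$, the bound on $\|\Omega(L)\|_2$ in (16) cannot be multiplied by $c(n)u^\gamma$ or by $c(n)\|A\|_2^{-\gamma}$, for any $\gamma>0$ and any polynomial $c$. This follows from Theorem 3.4 with $u=2^{-n}$ or $\tau=4^n$, respectively.

**Remark 4.2.** Theorem 3.2 needs both conditions to be componentwise. By (17), the guarantee of $W_2$ is compatible with a normwise loss of symplecticity ${\cal O}(u\|A\|_2)$. In the other direction, the matrices used in the proof of Theorem 3.2 satisfy $\kappa_2(A)\le2$ and $\|\Omega(A)\|_2\le3u$. On them, $W_1$ has $\beta\le\gamma_n$ and is normwise stable, by [1, Remarks 2.3 and 3.1].

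## 5. Conclusions

For inputs that are symplectic up to rounding, a triangular factor with the componentwise guarantees of both $W_1$ and $W_2$ always exists. Finding one is NP-hard, even for condition number at most two. For $n=156$, no direct algorithm guarantees one in the standard rounding model.

If only the guarantee of $W_2$ is kept, the loss of symplecticity can be reduced substantially. In the range $u\|A\|_2^2\le1$, Algorithm $W_2$ can lose a constant multiple of $u\|A\|_2^2$. A polynomial-time algorithm with output in extended precision attains $u^2\|A\|_2^2$, and none does better unless $\mathrm P=\mathrm{NP}$. Both of these statements hold up to factors polynomial in $n$, and we have not determined the exact power of $n$.

The lower bounds concern the worst case and use matrices with exact zeros and very small entries. They also depend on the rounding of the input. For an exactly symplectic positive definite rational matrix, the elimination in the proof of Theorem 4.2 gives $\alpha,\beta={\cal O}(u)$ in polynomial time. The algorithm of Theorem 4.2 serves to locate the threshold, and we do not know whether (17) can be attained in ${\cal O}(n^3)$ operations at working precision.
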